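\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Core}{\mathrm{Core}}

\title{Either VCG or NP-Hard: Maximum-Payment Core Pricing\\
in Polyhedral Reverse Auctions with Convex Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-selecting payments have been proposed as a coalition-proof replacement for Vickrey-Clarke-Groves (VCG) payments in electricity markets. We ask whether they can be computed when the auction itself is easy to clear: the constraints form a polytope, there is no second stage cost, and each bid is a convex curve for one good. Our main result is a dichotomy for every fixed rational polytope. If every edge that is optimal for some positive prices changes only two goods, then the VCG outcome is always in the core. Otherwise, losing bidders can profit from collusion under VCG, and the core payments of maximum total are NP-hard to compute, even for linear bids. A three-bus ring with one line limit is already hard.

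We prove three further results for DC power networks. On one fixed network, every bidder-Pareto-optimal rule is NP-hard. If the network is part of the input and $\mathrm{P}\neq\mathrm{NP}$, no polynomial-time core-selecting rule guarantees $N$ bidders a fraction $N^{-1+\varepsilon}$ of their largest total core utility, while $1/N$ is easy. Core constraint generation can take $2^{\Omega(N)}$ iterations under every tie-breaking rule. On the positive side, we give a core-selecting approximation scheme for piecewise linear bids and a bounded number of constraints.
\end{abstract}

\section{Introduction}

The operator of an electricity market buys power at many locations, subject to network constraints, and must decide what to pay for it. The Vickrey-Clarke-Groves (VCG) mechanism makes truthful bidding a dominant strategy. Its outcome may lie outside the core, however, and this exposes it to collusion and shill bidding~\cite{AM}.

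Karaca, Sessa, Walton and Kamgarpour~\cite{KSWK} studied this problem for continuous goods and offered two remedies. The first restricts the market: with convex bids and polymatroid-type constraints, the VCG outcome is in the core. The second changes the payment rule. Among the core outcomes of maximum total payment, one selects the outcome nearest to VCG, as in~\cite{DR,DC}. This rule is coalition-proof in every market, and it agrees with VCG whenever the VCG outcome is in the core. It is computed by core constraint generation, for which at most four iterations are reported in the case studies of~\cite{KSWK}.

Two questions remain. How far beyond polymatroids does the first remedy extend? And can the second be computed in the markets where it is needed? The latter question is specific to continuous goods. In a combinatorial auction the allocation is already hard to find. With convex bids on a DC network, the allocation and each VCG payment come from one convex program, and locational marginal prices give a core outcome~\cite{KK}. Constraint generation destroys this convexity by adding fixed charges to the bids, and one might hope that a better algorithm avoids doing so. We show that, for polyhedral markets with convex single-good bids, one geometric condition answers both questions. Unless $\mathrm{P}=\mathrm{NP}$, the proposed rule can be computed in polynomial time in exactly those markets in which it always equals VCG.

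We now relate these results to earlier work. The geometric condition is the polybasic property of Fujishige, Makino, Takabatake and Kashiwabara~\cite{FMTK}, who characterized it by submodular support functions. Milgrom and Strulovici~\cite{MS} connected submodular dual functions with core VCG outcomes for divisible goods, and a recent instance for network flows appears in~\cite{CC}. The positive half of our dichotomy combines these known ideas. Our contribution is that every failure of the condition causes computational hardness. Existing algorithms for bidder-optimal core payments~\cite{DR,DC,BSL,NHIKL} use an oracle that clears the auction with additively shifted bids. The authors of~\cite{NHIKL} point out that this oracle may be harder than the auction itself; we show that the difficulty lies in the payments and not in the choice of oracle. Testing whether an arbitrary vector lies in the core of a linear production game is coNP-complete~\cite{FZCD}. In those games, however, a Pareto-optimal core point is easy to find by duality~\cite{Owen}. Finally, cutting-plane methods can be exponentially slow on general convex functions~\cite[Section~3.3]{Nesterov}. The possibility that core constraint generation enumerates all constraints is mentioned in~\cite{KSWK}, but we know of no published family of auctions on which it is exponential.

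The paper makes four contributions. First, Theorem~\ref{thm:dich} proves the dichotomy, and Corollary~\ref{cor:dc} identifies the network topologies that are always on its good side. Second, Theorem~\ref{thm:hard} shows that changing the rule does not help in general. Every bidder-Pareto-optimal rule is NP-hard on one fixed network, and on arbitrary networks the trivial approximation ratio is essentially optimal unless $\mathrm{P}=\mathrm{NP}$. Third, Theorem~\ref{thm:ccg} gives an unconditional exponential lower bound for core constraint generation. Finally, Theorem~\ref{thm:ptas} gives an approximation scheme for piecewise linear bids and a bounded number of constraints.

Section~\ref{sec:frame} sets up the model. Section~\ref{sec:dich} presents the dichotomy, and Section~\ref{sec:comp} treats other rules and algorithms. The proofs are in the appendices.

\section{Mechanism Framework}\label{sec:frame}

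There are $t$ types of goods. A \emph{market} is a nonempty rational polytope $P\subset\R^t_+$, which lists the vectors of total quantities that the operator may procure. Each bidder $l\in L$ offers one good $\tau(l)$, up to a capacity $\bar x_l$. Its bid $b_l:[0,\bar x_l]\to\R_+$ is continuous, convex and nondecreasing, with $b_l(0)=0$. Given the profile $\B=\{b_l\}_{l\in L}$, the procurement cost without the bidders in $K\subseteq L$ is
\begin{equation}\label{eq:J}
J(\B_{-K})=\min\Big\{\sum_{l\notin K}b_l(x_l)\ \Big|\ 0\le x_l\le\bar x_l,\quad X_j=\sum_{l\notin K:\,\tau(l)=j}x_l,\quad X\in P\Big\}.
\end{equation}
The value is $\infty$ if the problem is infeasible. This is the model of~\cite[Section~3.2]{KSWK}, with an arbitrary polytope in place of the polymatroid. As there, we consider only profiles that remain feasible when any one bidder is removed.

In statements about computation, bids are piecewise linear with rational data. Our lower bounds use only \emph{linear bids}, which consist of a price and a capacity. For a vector $u$ we write $u(K)=\sum_{l\in K}u_l$.

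\subsection{VCG and core-selecting payments}

Every rule below uses an optimal allocation $x^*$ and pays $b_l(x_l^*)+u_l$ to bidder $l$. Thus $u_l$ is the utility of $l$ with respect to its bid. Define the nondecreasing set function
\[
f(K)=J(\B_{-K})-J(\B).
\]
The VCG utilities are $v_l=f(\{l\})$. After eliminating the utility of the operator, the core is
\[
\Core(\B)=\{u\in\R_+^L\mid u(K)\le f(K)\ \text{ for all }K\subseteq L\}.
\]
A rule is \emph{core-selecting} if it always chooses $u\in\Core(\B)$. By~\cite[Theorem~6]{KSWK}, such a rule is \emph{coalition-proof}: bidders who lose when truthful cannot profit from a joint deviation, and shill bidding cannot yield more than the VCG utility.

A core point is \emph{bidder-Pareto-optimal} if no other core point dominates it coordinatewise. Every core point satisfies $u\le v$. Hence, if $v$ is in the core, it is the only bidder-Pareto-optimal point. A \emph{maximum-payment rule} chooses a maximizer of
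\[
\nu(\B)=\max\{u(L)\mid u\in\Core(\B)\}.
\]
Its total payment is $J(\B)+\nu(\B)$. The rule computed in~\cite[Section~4.1]{KSWK} is of this kind. It minimizes $v(L)-u(L)$, which is used there to measure the total incentive to misreport.

We call $l$ \emph{passive} if $v_l=0$. Passive bidders have zero utility throughout the core. Since $f$ is nondecreasing, the constraints of sets containing passive bidders are then redundant. A \emph{standby pair} for good $j$ consists of two identical linear bids, each with capacity at least $\max_{X\in P}X_j$. Both of its members are passive.

\subsection{DC networks}

A \emph{DC network} is a connected graph with positive line susceptances, nonnegative loads at the buses, and limits on the absolute flows of some lines. All data are rational. The flow on a line is its susceptance times the difference of the angles at its ends. The goods are the injections at a given set of generator buses. The market of the network, assumed nonempty, consists of the injections $X\ge0$ for which some angles balance all buses and respect the limits. The next lemma shows that these markets are as general as arbitrary polytopes.

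\begin{lemma}\label{lem:dc}
Let a market $P\subset\R^t_+$ be given by $m$ inequalities, and let $D>\max_{X\in P}\one^\top X$ be rational. One can construct in polynomial time a DC network with $t+1$ generator buses, $2m$ other buses and $m$ limited lines, whose market is $\{(X,D-\one^\top X)\mid X\in P\}$.
\end{lemma}

Appendix~\ref{app:dc} contains the proof. If we place a standby pair with price zero at the last generator bus, then $f$ is unchanged on sets of original bidders. Every auction over a polytope is therefore an auction on a DC network with two more passive bidders.

\section{A Dichotomy for Polyhedral Markets}\label{sec:dich}

The following condition says that, as prices vary, the operator only ever trades one good against one other good.

\begin{definition}
An edge of $P$ is \emph{efficient} if it is the set of minimizers of $p^\top X$ over $P$ for some $p$ with all entries positive. The market $P$ is \emph{polybasic} if the direction of every efficient edge has exactly two nonzero entries.
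\end{definition}

The polymatroid-type constraints of~\cite[Theorem~5]{KSWK} qualify, because their efficient edges are parallel to differences of unit vectors. The definition also allows unequal rates of exchange, as in a requirement $X_1+0.9X_2\ge M$ that accounts for losses. Our main result is the following.

\begin{theorem}\label{thm:dich}
Fix any market $P$ in the model~\eqref{eq:J}.
\begin{itemize}
\item[(i)] If $P$ is polybasic, then for every bid profile $f$ is supermodular and $v\in\Core(\B)$. The VCG mechanism is coalition-proof, and every maximum-payment rule coincides with it.
\item[(ii)] If $P$ is not polybasic, then there are linear costs for which two losing bidders profit from collusion under VCG. Moreover, computing $\nu(\B)$ from a profile of linear bids is NP-hard, and hence so is every maximum-payment rule.
\end{itemize}
\end{theorem}

Appendix~\ref{app:dich} contains the proof. The input in (ii) consists of the bids alone. The constraints stay fixed, as they do for an operator who runs the same market every day. The proof chooses prices that confine every dispatch to one offending edge. Two goods move together along this edge, so their suppliers are complements. The maximum core payment then depends on whether the suppliers of one of these goods can be divided into groups of prescribed capacity.

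\begin{example}[Three-Bus Ring]
Consider a triangle with equal susceptances, generation at all buses, a load of $30$~MW at bus~$3$, and a limit of $10$~MW on the line from bus~$1$ to bus~$3$. The flow on this line is $(2X_1+X_2)/3$, so
\[
P=\{X\ge0\mid X_1+X_2+X_3=30,\ X_1\le X_3\}.
\]
The edge from $(0,30,0)$ to $(15,0,15)$ is efficient and changes three goods. Suppose that two bidders at bus~$2$ each offer $30$~MW at \$10 per MW. Bidders at buses~$1$ and~$3$, each with $15$~MW at a cost of \$11 per MW, lose when truthful. If both bid zero, VCG pays them \$150 and \$300, against a joint cost of \$330. A maximum-payment rule prevents this gain, but by Theorem~\ref{thm:dich} such a rule is NP-hard on this very network.
\end{example}

For networks, the condition can be read from the graph. A \emph{block} is a bridge or a maximal $2$-connected subgraph. A bus of a block is an \emph{entry} if it is joined to a generator bus by a path, possibly of length zero, that uses no line of the block.

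\begin{corollary}\label{cor:dc}
Fix a connected graph and its generator buses. If every block has at most two entries, then case (i) of Theorem~\ref{thm:dich} holds for all susceptances, loads and limits. Otherwise, case (ii) holds for suitable susceptances and loads and a single line limit.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. In particular, radial networks always fall under case (i).

\section{Computing Core-Selecting Payments}\label{sec:comp}

Theorem~\ref{thm:dich} suggests three ways forward in a market that is not polybasic. One can change the payment rule, rely on constraint generation, or approximate. We examine them in turn.

\subsection{Other payment rules}

\begin{theorem}\label{thm:hard}
The following statements hold for linear bids on DC networks.
\begin{itemize}
\item[(i)] There is a fixed network with six generator buses on which deciding whether $v\in\Core(\B)$ is coNP-complete. On this network every bidder-Pareto-optimal core-selecting rule is NP-hard, and so is approximating $v(L)-\nu(\B)$ within any factor.
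\item[(ii)] Let the network be part of the input, and fix $\varepsilon\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time core-selecting rule guarantees
\[
u(L)\ge|L|^{-1+\varepsilon}\,\nu(\B),
\]
even if this guarantee is required only for profiles with $v\in\Core(\B)$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:hard} contains the proof. The exponent in (ii) is optimal. The vector $v/|L|$ is always in the core, since $v(K)/|L|\le\max_{l\in K}v_l\le f(K)$, and its total is at least $\nu(\B)/|L|$.

One attraction of bidder-optimal rules is that they depart from VCG only when the VCG outcome is blocked. Part (ii) shows that a tractable rule loses this property by a wide margin. To remain in the core on all profiles, it must withhold almost all of the VCG utilities on some profiles where nothing had to be withheld.

\subsection{Core constraint generation}

The algorithm of Day and Raghavan~\cite{DR}, adapted to reverse auctions in~\cite[Algorithm~1]{KSWK}, maintains a family $\mathcal K$ of coalitions. Starting from $\mathcal K=\emptyset$, it repeats two steps.
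\begin{enumerate}
\item Maximize $u(L)$ subject to $0\le u\le v$ and $u(K)\le f(K)$ for all $K\in\mathcal K$.
\item Find a set $K$ that maximizes the violation $u(K)-f(K)$. If the violation is positive, add $K$ to $\mathcal K$. Otherwise, stop.
\end{enumerate}
In~\cite{KSWK}, ties in the first step are resolved by the distance to $v$. Our lower bound holds for this and every other choice, and it counts each solution of the second step as a single iteration.

\begin{theorem}\label{thm:ccg}
For every $n\ge1$ there is a DC network with $O(n)$ buses and a profile of $O(n)$ linear bids, of total encoding length polynomial in $n$, on which core constraint generation adds exactly $2^n+3n-1$ constraints, however ties are resolved in either step. Each added constraint is violated by more than $\frac1{12}\max_l v_l$.
\end{theorem}

The proof, in Appendix~\ref{app:ccg}, makes the iterates run through the states of a binary counter. The last statement of the theorem shows that stopping at a small tolerance does not shorten the run.

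\subsection{An approximation scheme}

The networks behind Theorem~\ref{thm:hard}-(ii) have many limited lines. With a bounded number of them, the maximum can be approached while all core constraints hold exactly.

\begin{theorem}\label{thm:ptas}
Suppose that $P$ is described by $X\ge0$ and $k$ further linear constraints, which may be two-sided, and that the bids are piecewise linear. For every rational $\varepsilon\in(0,1)$, a vector $u\in\Core(\B)$ with $u(L)\ge(1-\varepsilon)\nu(\B)$ can be computed in time $|L|^{O(k/\varepsilon)}$ times a polynomial in the input length.
\end{theorem}

Appendix~\ref{app:ptas} contains the proof. For a DC network, $k$ is one more than the number of limited lines, whatever the number of buses. The resulting rule is coalition-proof, and it clears only auctions with convex bids. It uses partial enumeration, as Frieze and Clarke~\cite{FC} did for knapsack problems.

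\section{Conclusion}

We classified the polyhedral reverse auctions with convex single-good bids. In polybasic markets the VCG mechanism is coalition-proof. In all other markets it is not, and its maximum-payment replacement is NP-hard. For each fixed market the maximum can be approximated arbitrarily well, whereas on general networks almost nothing beyond the trivial ratio is possible unless $\mathrm{P}=\mathrm{NP}$. These are worst-case statements, and they are consistent with the fast convergence observed in~\cite{KSWK}.

The dichotomy does not cover second stage costs or nonconvex constraints. We also do not know whether every market that is not polybasic is hard for \emph{all} bidder-Pareto-optimal rules, as the market in Theorem~\ref{thm:hard}-(i) is.

\appendix

\section{Proof of Lemma~\ref{lem:dc}}\label{app:dc}

Let $n=t+1\ge2$. The desired market has the form
\[
\{Z\in\R^n_+\mid\one^\top Z=D,\ a_r^\top Z\le\beta_r\text{ for }r=1,\dots,m\}.
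\]
By subtracting multiples of the equality and scaling, we may assume that $\one^\top a_r=0$ and $|a_{rj}|<1/n$. Put $\eta=1/(2m)$ and $\Pi=I-\one\one^\top/n$.

The generator buses are $1,\dots,n$. Denote their angles by $\theta\in\R^n$ and the mean angle by $\bar\theta$. For each $r$, add two buses $r^+$ and $r^-$, and place a load $\eta D$ at $r^-$. Join $r^\pm$ to each generator bus $j$ with susceptance $\eta(1/n\pm a_{rj})$. Join $r^+$ to $r^-$ with susceptance $\eta$. The balance equations at $r^+$ and $r^-$ are equivalent to
\[
\theta_{r^+}-\theta_{r^-}=\tfrac13(2a_r^\top\theta+D),\qquad \theta_{r^+}+\theta_{r^-}=2\bar\theta-D.
\]
The total flow from bus $j$ to these two buses is therefore
\[
\eta(M_r\theta)_j+\eta D\Big(\frac1n-\frac{a_{rj}}3\Big),\qquad\text{where }M_r=\frac2n\Pi-\frac23a_ra_r^\top .
\]

The matrix $\Lambda=\Pi-\eta\sum_rM_r$ is symmetric and has zero row sums. Its off-diagonal entries are at most $-1/n+4/(3n^2)<0$. Join each pair $i,j$ of generator buses with susceptance $-\Lambda_{ij}$. Place at bus $j$ the load
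\[
\frac Dn-\eta D\sum_r\Big(\frac1n-\frac{a_{rj}}3\Big)\ge\frac{D}{3n}.
\]
The balance equations at the generator buses now read $Z-(D/n)\one=\Pi\theta$. They are solvable exactly when $\one^\top Z=D$, and then $a_r^\top\theta=a_r^\top Z$. The flow from $r^+$ to $r^-$ equals $\eta(2a_r^\top Z+D)/3$. It is positive, since $|a_r^\top Z|<D/2$. The limit $\eta(2\beta_r+D)/3$ on this line thus imposes exactly $a_r^\top Z\le\beta_r$. We leave all other lines unlimited.\qed

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

\paragraph{Part (i).}
Let $h(p)=\min_{X\in P}p^\top X$. We first show that $h$ is supermodular on $\R^t_+$. Fix goods $i\ne j$. For almost every $p>0$, the ray $\{p+se_i\mid s\ge0\}$ meets only the normal cones of vertices and edges of $P$, and it crosses those of edges transversally. At each crossing, the minimizing vertex moves along an efficient edge by a vector $g$ with $g_i<0$. Since $g$ is orthogonal to a positive vector, its only other nonzero entry is positive. The $j$th coordinate of the minimizer, which equals $\partial_jh$, is therefore nondecreasing along the ray. By integration and continuity, $h$ has increasing differences in every pair of coordinates. It is thus supermodular~\cite{Topkis}.

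Because the bids are nondecreasing, we may allow the supply of each good in~\eqref{eq:J} to exceed $X_j$. Let $\pi_l(q)=\max_x\{qx-b_l(x)\}$, a nondecreasing function. The primal variables range over compact convex sets, so the minimax theorem gives
\[
J(\B_{-K})=\sup_{p\ge0}\Psi(p,K),\qquad\Psi(p,K)=h(p)-\sum_{l\notin K}\pi_l(p_{\tau(l)}),
\]
also when the value is infinite. We claim that
\[
\Psi(p,K)+\Psi(p',K')\le\Psi(p\vee p',K\cup K')+\Psi(p\wedge p',K\cap K').
\]
The terms in $h$ satisfy this inequality by supermodularity. A bidder in both sets, or in neither, contributes equally to the two sides. A bidder in $K\setminus K'$ contributes $-\pi_l(p'_{\tau(l)})$ on the left and $-\pi_l(\min\{p_{\tau(l)},p'_{\tau(l)}\})$ on the right, which is no smaller. The remaining case is symmetric.

Taking suprema shows that $f$ is supermodular. Since $f(\emptyset)=0$, we get $v(K)\le f(K)$ for all $K$. Thus VCG is core-selecting, and the remaining assertions follow from Section~\ref{sec:frame}.

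\paragraph{Part (ii): confining the dispatch.}
Let $E$ be an efficient edge that violates the definition, and let $p>0$ be a rational vector that exposes it. Its direction $g$ is orthogonal to $p$, so $g$ has entries of both signs and at least three nonzero entries. After changing the sign of $g$, relabeling the goods and changing the units of three goods, we may write
\[
E=\{X^\circ+\theta g\mid-3\le\theta\le3\},\qquad g_1=g_2=-1,\quad g_3=1.
\]
Since $E\subset\R^t_+$, we have $X^\circ_1,X^\circ_2,X^\circ_3\ge3$. By Hoffman's error bound~\cite{Hoffman}, the distance from $X\in P$ to $E$ is at most a constant times $p^\top(X-X^\circ)$. Multiplying $p$ by a large integer, we may assume that all $p_j>2$ and that
\begin{equation}\label{eq:sharp}
p^\top(X-X^\circ)\ge3\operatorname{dist}_{\ell_1}(X,E)\qquad\text{for all }X\in P.
\end{equation}
These choices depend only on $P$.

Say that a linear bid for good $j$ has \emph{discount} $\sigma$ if its price is $p_j-\sigma$. Give every good a standby pair with discount $0$. If all other discounts lie in $[0,2]$, the least cost of supplying $X$ is $p^\top X$ minus a function that is $2$-Lipschitz in the $\ell_1$ norm. By~\eqref{eq:sharp}, every optimal $X$ then lies on $E$.

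We use the following further bids:
\begin{itemize}
\item for good $1$, total capacity $X_1^\circ$ with discount $2$;
\item for good $2$, total capacity $X_2^\circ$ with discount $2$;
\item for good $3$, total capacity $X_3^\circ+1$ with discount $1$, divided among a constant number of bidders, each of capacity at most $1$.
\end{itemize}
Let $K$ be a set of these bidders, with total capacities $A_1,A_2,A_3$ for the three goods, where $A_3\le1$. Without $K$, the cost of $X^\circ+\theta g$ is a constant independent of $K$, plus
\[
2\max\{\theta,A_1\}+2\max\{\theta,A_2\}-\min\{\theta,1-A_3\}.
\]
This expression is minimized at $\theta=\min\{A_1,A_2,1-A_3\}\in[0,1]$. Hence
\begin{equation}\label{eq:gadget}
f(K)=2A_1+2A_2-\min\{A_1,A_2,1-A_3\}.
\end{equation}
Bidders with discount $2$ therefore have $v_l=2\bar x_l$, and all others are passive. For $K=\emptyset$ the unique minimizer is $\theta=0$, where all bids with discount $2$ are fully accepted.

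\paragraph{Part (ii): collusion.}
For $j=1,2$, divide the capacity $X_j^\circ$ between a bidder $l_j$ of capacity $1$ and a second bidder of capacity $X_j^\circ-1$. By~\eqref{eq:gadget}, VCG pays $p_j$ to $l_j$ for one unit. Suppose that the true costs of $l_1$ and $l_2$ have discount $1/4$, and that all other bids are truthful. Then $l_1$ and $l_2$ each earn $1/4$.

If $l_1$ and $l_2$ bid truthfully instead, the cost along $E$ has slope $-1$ for $\theta<0$, slope $-1/2$ for $0<\theta<1$, and slope $4$ for $\theta>1$. The optimum is $\theta=1$. There the two cheaper bidders supply all of goods $1$ and $2$, so $l_1$ and $l_2$ lose. Their joint deviation is thus profitable.

\paragraph{Part (ii): hardness.}
We reduce from the NP-complete problem \textsc{Partition}~\cite{GJ}: given positive rationals $a_1,\dots,a_n$ with sum $2$, decide whether $a(S)=1$ for some $S\subseteq[n]=\{1,\dots,n\}$.

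Divide the capacity $X_1^\circ$ equally among three bidders $i_1,i_2,i_3$. Each has capacity at least $1$. Divide the capacity $X_2^\circ$ among bidders $1,\dots,n+1$, with capacities $a_1,\dots,a_n$ and $a_{n+1}=X_2^\circ-2\ge1$. Put $w=v-u$ for these $n+4$ bidders. By~\eqref{eq:gadget}, the core is described by $0\le w\le v$ and
\begin{equation}\label{eq:cover}
w_i+w(S)\ge\min\{a(S),1\}\qquad\text{for all }i\in\{i_1,i_2,i_3\},\ S\subseteq[n+1].
\end{equation}
The least total of such a vector $w$ is $v(L)-\nu(\B)$.

Suppose that $a(S)=1$ for some $S\subseteq[n]$. Adding~\eqref{eq:cover} for $(i_1,S)$, $(i_2,[n]\setminus S)$ and $(i_3,\{n+1\})$ shows that the total of $w$ is at least $3$.

Otherwise, let $\Delta=\min_{S\subseteq[n]}|a(S)-1|\in(0,1]$, and set
\[
w_{i_1}=w_{i_2}=w_{i_3}=\frac{1-\Delta}2,\qquad w_l=\frac{a_l}2\ \ (l\le n),\qquad w_{n+1}=\frac{1+\Delta}2.
\]
Then $0\le w\le v$. If $n+1\in S$, the left side of~\eqref{eq:cover} is at least $1$. If $S\subseteq[n]$, then
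\[
\min\{a(S),1\}-w(S)=\frac{1-|a(S)-1|}2\le\frac{1-\Delta}2 .
\]
So $w$ is feasible, and its total is $3-\Delta$. We conclude that a partition exists if and only if $\nu(\B)\le v(L)-3$. Finally, $J(\B)$ is the value of a linear program, so the payments of any maximum-payment rule determine $\nu(\B)$ in polynomial time.\qed

\section{Proof of Corollary~\ref{cor:dc}}\label{app:cor}

Let $T$ be the set of generator buses. The total $X(T)$ is constant on $P$. Adding a multiple of $\one$ to an exposing vector shows that every edge of $P$ is efficient. Deleting the lines of a block $H$ leaves one component for each bus of $H$. The flows in $H$ depend on $X$ only through the total generation in each of these components.

Suppose that every block has at most two entries, and fix a generator bus as the root. In a block with one entry the flows are constant. In a block $H$ with two entries, the limits amount to bounds on $X(T_H)$, where $T_H$ is the set of generator buses that are separated from the root by deleting the lines of $H$. The blocks form a tree, so these sets are laminar.

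The direction $g$ of an edge of $P$ therefore spans the solution space of equations $g(A)=0$, where $A$ ranges over a laminar family containing $T$. Singletons in this family account for the tight constraints $X_j\ge0$. Such a system says that $g$ sums to zero on every cell of a partition of $T$. Its solution space has dimension one only if one cell has two elements and all others have one. Hence $P$ is polybasic.

Now suppose that a block $H$ has three entries $a,b,c$, and choose a generator bus behind each. Since $H$ is $2$-connected, it contains a simple path from $b$ to $c$ through $a$. Let $e$ be a line of this path incident to $a$. Give the path unit susceptances, and make the others so small that a transfer from $b$ to $c$ causes a nonzero flow on $e$. A transfer from $a$ to $b$, or from $a$ to $c$, does so too. Indeed, $H-a$ is connected, so the maximum principle makes the angle at $a$ strictly the largest in $H$.

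The flow on $e$ is thus an affine function of $X$ whose coefficients $s_1,s_2,s_3$ at the three chosen generator buses are distinct. Take any loads with positive total. Choose a balanced rational $X$ that is positive at exactly these three buses and causes a nonzero flow on $e$. Limit $e$ to the absolute value of this flow, and limit no other line. Then $X$ lies in the relative interior of an edge of $P$ with direction $(s_2-s_3,\,s_3-s_1,\,s_1-s_2)$. This direction has three nonzero entries.\qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We construct polytopes and then apply Lemma~\ref{lem:dc}.

\paragraph{Part (i).}
For $X_1\in[0,2]$ and $X_2,X_3,X_4\in[0,1]$, put $z_1=2-X_1$, $z_2=1-X_2$, $z_3=1-X_3$, and
\[
\Phi=z_1+\max\{z_2,\ z_3,\ |z_1-1|+2z_2+2z_3-2-X_4\}.
\]
This function is convex, piecewise linear and nonincreasing in $X_1,\dots,X_4$, with values in $[0,5]$. The further constraint $\Phi\le X_5\le5$ defines a fixed polytope in $\R^5_+$.

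Take an instance $a_1,\dots,a_n$ of \textsc{Partition} with sum $2$ and common denominator $Q$. Use bids with price zero and capacities $a_1,\dots,a_n$ for good $1$. Use one bid with price zero for each of the goods $2,3,4$, with capacities $1$, $1$ and $1/Q$. Good $5$ has a standby pair with price $1$.

The procurement cost is the value of $\Phi$ at the available capacities. So $J(\B)=0$, the bidder for good $4$ is passive, and $v_l=\bar x_l$ for the bidders for goods $1,2,3$. Let $K$ be a set of the latter bidders, and let $S$ be its members for good $1$. Substitution gives
\[
f(K)-v(K)=\begin{cases}|a(S)-1|-1/Q&\text{if $K$ contains the bidders for both goods $2$ and $3$,}\\0&\text{otherwise.}\end{cases}
\]
Hence $v\notin\Core(\B)$ if and only if $a(S)=1$ for some $S$. A violated constraint can be verified by linear programming, which proves coNP-completeness. The other claims follow because $v\in\Core(\B)$ holds exactly when a bidder-Pareto-optimal rule returns $v$, and exactly when $v(L)-\nu(\B)=0$.

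\paragraph{Part (ii).}
We use the theorem of H\aa stad~\cite{Hastad}, as derandomized by Zuckerman~\cite{Zuckerman}: for every $\varepsilon>0$, it is NP-hard to approximate the independence number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$.

Let $G$ have vertex set $\mathbb Z_n$ and independence number $\alpha$, and let $s\in[n]$. Consider $3n$ goods, with quantities $X_i,Y_i,Z_i\in[0,1]$ for $i\in\mathbb Z_n$, and the constraints
\begin{align*}
X_i+Y_i+\textstyle\sum_rZ_r&\ge1&&\text{for all }i\in\mathbb Z_n,\\
X_{i+r}+X_{j+r}&\ge Z_r&&\text{for all edges $ij$ of $G$ and all }r\in\mathbb Z_n.
\end{align*}
Bidder $i$ offers one unit of $X_i$ at price zero. Each $Y_i$ has a standby pair with price $1$, and each $Z_r$ has one with price $s$. The corresponding network has $5n+2$ bidders, and $J(\B)=0$.

Remove a set $K\subseteq\mathbb Z_n$ of bidders. Then $Z_r$ can be positive only if the translate $K-r$ is independent, and in that case $Z_r=1$ is feasible. With $\zeta=\sum_rZ_r$, the cost is at least $s\zeta+|K|\max\{1-\zeta,0\}$. It follows that
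\[
f(K)=\begin{cases}\min\{|K|,s\}&\text{if some translate of $K$ is independent,}\\|K|&\text{otherwise.}\end{cases}
\]
In particular, $v_i=1$. The $n$ translates of a maximum independent set cover each bidder $i$ exactly $\alpha$ times. Adding their constraints shows that every core point has $u(L)\le ns/\alpha$. For $s=\alpha$, on the other hand, $f(K)=|K|$ for all $K\subseteq\mathbb Z_n$. Then $v\in\Core(\B)$ and $\nu(\B)=n$.

Suppose that a rule as in the statement exists. Run it for $s=1,\dots,n$, and let $U_s$ be the total utility it returns. We have $U_s\le ns/\alpha$ for all $s$, and $U_\alpha\ge n(5n+2)^{-1+\varepsilon}$. Therefore
\[
\alpha\le\min_{s:\,U_s>0}\frac{ns}{U_s}\le\alpha\,(5n+2)^{1-\varepsilon}.
\]
For large $n$ this approximates $\alpha$ within $n^{1-\varepsilon/2}$, which implies $\mathrm{P}=\mathrm{NP}$.\qed

\section{Proof of Theorem~\ref{thm:ccg}}\label{app:ccg}

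\paragraph{The coalition values.}
Let $A$ consist of a bidder $o$, the \emph{counting bidders} $1,\dots,n$, and the \emph{weighting bidders} $\alpha_i,\alpha_i',\gamma_i$ for $i\in[n]$. Let $\mathcal R$ be the family of the $3n$ sets
\[
R_i=\{\alpha_i,\gamma_i\},\qquad R_i'=\{\alpha_i',\gamma_i\},\qquad R_i''=\{\alpha_i,\alpha_i',\gamma_{i+1},i\},
\]
where $\gamma_{n+1}$ is omitted. Put $c_i=2^{-i}$ and $\varphi(z)=2z-z^2$. The function $\varphi$ is strictly increasing and strictly concave on $[0,1]$. For nonempty $S\subseteq[n]$, let
\[
\rho(S)=2+\varphi(c(S))\in(2,3).
\]
For $R\in\mathcal R$, let $\delta(R)$ be $8$ times the number of weighting bidders in $R$. Let $\delta(\{o\}\cup S)=\rho(S)$ for nonempty $S\subseteq[n]$, and let $\delta(K)=0$ for all other $K\subseteq A$. We construct an auction in which all bidders outside $A$ are passive and
\begin{equation}\label{eq:target}
f(K)=24|K|-\delta(K)\qquad\text{for all }K\subseteq A.
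\end{equation}

\paragraph{The market.}
We use a disjunctive formulation in the manner of Balas~\cite{Balas}. For $\mu\ge0$ and $s\in[0,\mu]^n$, define the concave, positively homogeneous function
\[
\hat\rho(s,\mu)=2\min\Big\{\mu,\sum_is_i\Big\}+2c^\top s-\sum_ic_i\max\{0,\,c^\top s+s_i-\mu\}.
\]
We have $\hat\rho(0,1)=0$, and $\hat\rho(\one_S,1)=\rho(S)$ for nonempty $S$. The slope of $\hat\rho$ in each $s_i$ is at most $3$.

Take variables $X_l,z_l$ for $l\in A$, $s_i$ for $i\in[n]$, $\lambda_R$ for $R\in\mathcal R$, and $\lambda_0,\mu$, all in $[0,1]$, together with $Y\in[0,24|A|]$. Write $s_o=\mu$, and $s_l=0$ for weighting bidders. Impose
\begin{gather*}
\lambda_0+\mu+\sum_R\lambda_R=1,\qquad z_l\le\lambda_0,\qquad s_i\le\mu,\qquad X_l+z_l+s_l+\sum_{R\ni l}\lambda_R\ge1,\\
Y\ge24\sum_{l\in A}(z_l+s_l)-\hat\rho(s,\mu)+\sum_R\lambda_R\big(24|R|-\delta(R)\big).
\end{gather*}
The last constraint becomes linear with $n+1$ further variables in $[0,1]$. Regard every variable as a good. Bidder $l\in A$ offers one unit of $X_l$ at price zero. The good $Y$ has a standby pair with price $1$, and every remaining good has one with price zero. There are $O(n)$ goods and inequalities, so Lemma~\ref{lem:dc} gives a network of the stated size.

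Remove $K\subseteq A$. For each $l\in K$, the constraints force $z_l=\lambda_0$, $s_l=\mu$, and $\lambda_R=0$ whenever $l\notin R$. The lower bound on $Y$ is nondecreasing in $z$ and $s$. Its least value is therefore the least of the following numbers, which correspond to $\lambda_0=1$, $\lambda_R=1$ and $\mu=1$:
\begin{itemize}
\item $24|K|$;
\item $24|R|-\delta(R)$, for each $R\in\mathcal R$ containing $K$;
\item $24|K\cup\{o\}|-\delta(K\cup\{o\})$, if $K$ contains no weighting bidder.
\end{itemize}
Since $\delta\le24$, a proper superset of $K$ gives at least $24|K|$. This proves~\eqref{eq:target}, and in particular $v_l=24$ on $A$.

Passive bidders have $u_l=0$ in every iteration. A most violated set $K$ therefore satisfies $f(K)=f(K\cap A)$, and it imposes the same constraint as $K\cap A$. In terms of $w=v-u$, the algorithm minimizes $w(A)$ subject to $0\le w\le24$ and $w(K)\ge\delta(K)$ for $K\in\mathcal K$. It then adds a maximizer of $\delta(K)-w(K)$.

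\paragraph{Two facts.}
Give $R_i$ and $R_i'$ the weight $y_R=c_i$, and give $R_i''$ the weight $y_R=1-c_i$. The sets containing any one weighting bidder have total weight $1$. Hence, for every $w$,
\begin{equation}\label{eq:identity}
w(A)=24n+\sum_{R\in\mathcal R}y_R\big(w(R)-\delta(R)\big)+w_o+\sum_{i=1}^nc_iw_i .
\end{equation}

Next, for any numbers $(e_R)_{R\in\mathcal R}$, there are unique coordinates for the weighting bidders whose sum within each $R$ is $\delta(R)+e_R$. We call them the \emph{completion} of $e$. Their deviations $\tilde w=w-8$ are determined by
\[
\tilde w_{\gamma_i}=\tfrac12\big(\tilde w_{\gamma_{i+1}}+e_{R_i}+e_{R_i'}-e_{R_i''}\big),\qquad
\tilde w_{\alpha_i}=e_{R_i}-\tilde w_{\gamma_i},\qquad
\tilde w_{\alpha_i'}=e_{R_i'}-\tilde w_{\gamma_i},
\]
with $\tilde w_{\gamma_{n+1}}=0$. If all $e_R\in[-3,0]$, then $\tilde w_{\gamma_i}\in[-6,3]$ by induction. All coordinates of the completion then lie in $[2,14]$.

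\paragraph{The first $3n$ iterations.}
Suppose that $\mathcal K$ is a proper subset of $\mathcal R$, and let $w$ be optimal. We claim that some set in $\mathcal R$ is violated by more than $3$. If not, let $e_R=\min\{w(R)-\delta(R),0\}\in[-3,0]$. Let $w'$ be the completion of $e$, extended by zero to $o$ and the counting bidders. Then $w'$ is feasible, and $w'(A)\le w(A)$ by~\eqref{eq:identity}. Slightly decreasing $e_R$ for one $R\notin\mathcal K$ keeps the completion feasible and strictly decreases its total. This contradicts the optimality of $w$.

Every set outside $\mathcal R$ has violation less than $3$. The first $3n$ constraints added are therefore those of $\mathcal R$.

\paragraph{The counter.}
We show that the algorithm now adds the sets $\{o\}\cup S$ for all nonempty $S\subseteq[n]$, in decreasing order of $c(S)$. Note that $c(S)>c(Z)$ exactly when the smallest index at which $S$ and $Z$ differ belongs to $S$.

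Fix a nonempty $Z\subseteq[n]$, and call $S$ \emph{earlier} if $c(S)>c(Z)$. Assume inductively that $\mathcal K$ consists of $\mathcal R$ and the sets $\{o\}\cup S$ with $S$ earlier. Consider the reduced problem
\[
\min\Big\{w_o+\sum_ic_iw_i\ \Big|\ w_o,w_i\ge0,\quad w_o+w(S)\ge\rho(S)\text{ for all earlier }S\Big\}.
\]
Its optimal solutions have coordinates at most $3$. By completion, with $e_{R_i''}=-w_i$ and all other $e_R=0$, each of them extends to a feasible vector for which all sets of $\mathcal R$ are tight. By~\eqref{eq:identity}, every optimal $w$ in the first step therefore solves the reduced problem.

We have $w_o=0$, since otherwise we could lower $w_o$ and raise all $w_i$ by the same amount, at a smaller cost. Also, if $w_i>0$, then some earlier $S$ with largest element $i$ is tight. Otherwise we could lower $w_i$ slightly and raise all $w_j$ with $j>i$ by the same amount, which is cheaper because $\sum_{j>i}c_j<c_i$.

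We deduce that
\begin{equation}\label{eq:small}
w_i<\varphi(c(Z))-\varphi(c(Z)-c_i)\qquad\text{for all }i\in Z.
\end{equation}
This is clear if $w_i=0$. Otherwise take a tight set $S$ as above. The first index at which $S$ and $Z$ differ lies in $S\setminus Z$, so it is smaller than $i$. Thus $S\setminus\{i\}$ is also earlier, and
\[
w_i\le\rho(S)-\rho(S\setminus\{i\})=\varphi(c(S))-\varphi(c(S)-c_i).
\]
Strict concavity and $c(S)>c(Z)$ now give~\eqref{eq:small}.

Summing~\eqref{eq:small} and using concavity again, we obtain
\[
w(Z\setminus S)<\varphi(c(Z))-\varphi(c(S))\qquad\text{for every proper subset $S$ of $Z$.}
\]
For nonempty $S$, this says that $\{o\}\cup Z$ has a strictly larger violation than $\{o\}\cup S$. For $S=\emptyset$, it says that $w(Z)<\varphi(c(Z))<1$, so the violation of $\{o\}\cup Z$ exceeds $2$.

Finally, let $j\in[n]\setminus Z$. The set $\{j\}\cup\{i\in Z\mid i<j\}$ is earlier, so $w_j>2-w(Z)>1$. Any set $\{o\}\cup S$ with $j\in S$ therefore has violation less than $2$. No set of any other form is violated. Hence $\{o\}\cup Z$ is the unique most violated subset of $A$, which completes the induction.

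After these $2^n-1$ iterations all sets with $\delta(K)>0$ have been added, and the algorithm stops. Every added constraint was violated by more than $2=24/12$.\qed

\section{Proof of Theorem~\ref{thm:ptas}}\label{app:ptas}

\paragraph{Approximate separation.}
Let $\eta=\varepsilon/2$ and $m=\lceil k/\eta\rceil$. Given $u\ge0$, we either find a violated core constraint or certify that $(1-\eta)u\in\Core(\B)$.

First test all sets of size at most $m$. Then, for every set $H$ of size $m$, let
\[
F=\{l\notin H\mid u_l\le\min_{i\in H}u_i\}.
\]
For $l\in F$, consider the inflated bid that equals $b_l(x)+u_l$ for $x>0$ and vanishes at $0$. Its convex envelope $\hat b_l$ is piecewise linear and lies between $b_l$ and the inflated bid. It equals the inflated bid at its own breakpoints, including the two endpoints.

Clear the auction without $H$, using $\hat b_l$ for $l\in F$ and $b_l$ for the remaining bidders. Skip $H$ if this is infeasible. The problem is a linear program with one bounded variable for each maximal linear piece, and with $k$ further constraints. Let $\hat J$ be its value, and let $x$ be the allocation at an optimal vertex. At most $k$ variables lie strictly between their bounds, and optimality fills the pieces of each bid in order. Thus all but at most $k$ bidders in $F$ are at breakpoints of $\hat b_l$.

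Test the set $K=H\cup\{l\in F\mid x_l=0\}$. For each exceptional bidder, the inflated bid exceeds $\hat b_l$ by at most $u_l\le u(H)/m$. Hence
\[
J(\B_{-K})+u(F\setminus K)\le\hat J+\frac km\,u(H).
\]

Suppose that no tested constraint is violated. Let $K^*$ have more than $m$ members and satisfy $f(K^*)<\infty$. Let $H$ consist of its $m$ members with the largest $u_l$. Then $K^*\setminus H\subseteq F$, and an optimal allocation without $K^*$ shows that $\hat J\le J(\B_{-K^*})+u(F\setminus K^*)$. Combining the two inequalities gives
\[
0\le f(K)-u(K)\le f(K^*)-u(K^*)+\frac km\,u(H)\le f(K^*)-(1-\eta)u(K^*).
\]
So $(1-\eta)u\in\Core(\B)$. The procedure solves $|L|^{O(m)}$ linear programs.

\paragraph{Optimization.}
Fix $u_l=0$ for passive bidders, and let $n$ be the number of other bidders. If $n=0$, return zero. Otherwise run the ellipsoid method~\cite{GLS}, starting from the smallest ellipsoid containing the box $[0,v]$. If the current center $\bar u$ lies outside the box, cut with a facet of the box. If the procedure above finds a violated core constraint, cut with that constraint. In the remaining case, record $\bar u$ and cut with $u(L)\ge\bar u(L)$.

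Let $u^*$ attain $\nu(\B)$. The core is convex and contains the box $[0,v/n]$. It therefore contains
\[
Q=(1-\eta)u^*+\eta\,[0,v/n].
\]
Every point of $Q$ has total at least $(1-\eta)\nu(\B)$, so all cuts retain $Q$ until a center with at least this total is recorded. The volume of $Q$ is $(\eta/n)^n$ times that of $[0,v]$. Such a center is thus recorded within $O(n^2\log(n/\eta))$ steps, using numbers of polynomial length.

Return $(1-\eta)$ times the recorded center with the largest total. This vector lies in the core, and its total is at least $(1-\eta)^2\nu(\B)\ge(1-\varepsilon)\nu(\B)$.\qed

\end{document}
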